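# Primal and Dual Heterogeneity in Distributed Minimax Optimization: Lower Bounds and Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Mahdavi analyze local stochastic gradient descent ascent through four measures of client heterogeneity: the spread of the primal and dual gradients at the saddle point, $\Delta_x$ and $\Delta_y$, and the largest spread over all points, $\zeta_x$ and $\zeta_y$. We determine, up to universal constants, how many communication rounds these four quantities force when local computation is free. For strongly-convex-strongly-concave problems they interact crosswise. The cost of $\Delta_y$ beyond the accelerated minimization rate is capped by $\zeta_x$, but not by $\Delta_x$. With $n$ clients, condition number $\kappa$ and accuracy $\epsilon$, the cap is $\sqrt{\kappa/\epsilon}\,(n\zeta_x)^{1/4}$, and it is attained. The problem therefore becomes harder with more clients, although all four measures are averages. We also give matching bounds for nonconvex-strongly-concave problems, where the same fourth root appears. The lower bounds allow randomization and messages of any size.

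## 1 Introduction

Consider $n\ge2$ clients that jointly solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big\},\tag{1}$$
where only client $i$ can sample gradients of $f_i$. Deng and Mahdavi [6] proposed local stochastic gradient descent ascent (local SGDA) for this problem. Each client takes $\tau$ steps on its own objective, and the models are then averaged.

Their guarantees measure heterogeneity separately for the two players. In the strongly-convex-strongly-concave case with unit modulus, heterogeneity contributes $O(\kappa^2(\Delta_x+\Delta_y)/R^2)$ to the squared error after $R$ rounds [6, Theorem 4.2]. In the nonconvex-strongly-concave case, $\zeta_x$ and $\zeta_y$ enter at different rates [6, Theorem 5.1]. The distinction is natural, since clients may nearly agree about a model while facing very different adversaries. Upper bounds alone do not tell us whether it matters, so we ask: ***How much communication does each kind of heterogeneity force?***

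We answer this question with matching bounds, summarized in Table 1.

- If only $\Delta_x$ and $\Delta_y$ are bounded, only their sum matters. The factor $\kappa^2$ above can be removed, but the decay $R^{-2}$ cannot be improved until $R$ is of order $\kappa$.
- A uniform bound for one player lowers the cost of the other player's heterogeneity. The complexity moves between $\sqrt\kappa$ and $\kappa$ through a cross term proportional to $(n\zeta_x)^{1/4}$. This term is our main contribution.
- For nonconvex-strongly-concave problems, primal heterogeneity alone costs no factor of $\kappa$. Dual heterogeneity alone can cost the full factor $\sqrt\kappa$. Together they again produce an $n^{1/4}$ term.

| Assumption | Heterogeneity | Result | Optimal number of rounds |
|---|---|---|---|
| Strongly-convex-strongly-concave | $\zeta_x=\zeta_y=\infty$ | Thm 4.1 | $1+\kappa\log\big(1+\frac{\sqrt{\Delta_x+\Delta_y}}{\kappa\epsilon}\big)$ |
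| | $\zeta_x=0$ | Thm 4.1 | $1+\sqrt\kappa\log\big(1+\frac{\sqrt{\Delta_y}}{\sqrt\kappa\,\epsilon}\big)$ |
| | $\zeta_x\le\Delta_y\le\kappa^2\epsilon^2$ | Thm 4.1 | previous row $+\min\big\{\frac{\sqrt{\Delta_y}}\epsilon,\sqrt{\frac\kappa\epsilon}(n\zeta_x)^{1/4}\big\}$ |
| Nonconvex-strongly-concave | $m_x=\frac{\sqrt{\zeta_x}}\epsilon$, $m_y=\frac{\sqrt{\kappa\zeta_y}}\epsilon$ | Thm 5.1 | $\frac{LD}{\epsilon^2}\big(1+\min\{m_y,\sqrt\kappa\}+\min\{m_x,n^{1/4}\sqrt{m_y},\sqrt\kappa\}\big)$ |

*Table 1: Each entry is tight up to universal constants under the hypotheses of its theorem. The first three rows take both strong convexity moduli equal to one. In the last row, $L$ is the smoothness constant and $D$ bounds the initial gaps.*

## 2 Prior Art

**Single Machine Minimax Optimization.** Zhang, Hong and Zhang [20] proved lower bounds for strongly-convex-strongly-concave problems using bilinear chains. Li et al. [11] and Zhang et al. [21] proved $\Omega(\sqrt\kappa\,\epsilon^{-2})$ for nonconvex-strongly-concave problems, which [12] matches up to logarithms. They insert dual paths into a nonconvex chain in the style of Carmon et al. [5], and Appendix B borrows this architecture. The recent preprint [22] uses a nonlinear chain to obtain a mixed term under separate block smoothness constants.

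**Distributed Minimax Optimization.** For span-based methods, Beznosikov et al. proved an $\Omega(\kappa\log(1/\epsilon))$ round bound under unrestricted heterogeneity [3], and a refinement under Hessian similarity [4]. The closest upper bound is that of Hou et al. [8]. With unit modulus and many local steps, it is $\tilde O(1+\min\{\kappa,\kappa\sqrt\zeta/\epsilon\})$, where one number $\zeta$ bounds both blocks for every pair of clients. For nonconvex-strongly-concave problems, the $\epsilon^{-4}$ rounds of [6] were reduced to $\epsilon^{-3}$ in [14] and to $\epsilon^{-2}$ in [15, 19]. The lower bounds cited here do not separate primal from dual heterogeneity.

**Distributed Minimization.** Arjevani and Shamir [2] introduced the technique of splitting a chain among clients. Lower bounds involving first-order heterogeneity appear in [17] for convex objectives and in [13] for nonconvex ones. Lan, Lee and Zhou [10] showed that local proximal steps give an $O(1/R)$ rate for Lipschitz objectives. To handle general algorithms, we combine random embeddings [18, 5] with the rarely informative oracle of [1].

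## 3 Communication Model and Algorithm

Write $z=(x,y)$ and $G_i=(\nabla_xf_i,-\nabla_yf_i)$. The letters $c$ and $C$ denote positive universal constants.

Client $i$ has an oracle that returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$, where $\sigma>0$ is arbitrary. An algorithm runs for $R\ge1$ rounds. In each round, every client makes at most $\tau$ adaptive queries to its own oracle, and then all clients share everything they have seen. Shared randomness is allowed.

We require only that the algorithm be *dimension-free*. This means that $R$ and $\tau$ do not depend on the dimension, and that the norm of each query and of the output is bounded by a dimension-independent nondecreasing function of the largest norm of the earlier answers. Local SGDA and the method below have this property. The number $\tau$ can be arbitrarily large.

Our upper bounds repeat the following stage at decreasing scales $r$.

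> **Algorithm 1: One stage of restarted local splitting**
>
> **Input:** a point $z^0$, a scale $r$, a weight $\lambda\ge1$, and a set of *tracked* blocks among $\{x,y\}$.
>
> 1. In one round, each client forms an estimate $\hat G_i$ of $G_i(z^0)$ with mean squared error at most $r^2$. Set $w_i^0=\hat G_i-\frac1n\sum_j\hat G_j$ on tracked blocks and $w_i^0=0$ on the others.
> 2. For $k=1,\dots,S$, where $S=\lceil160\lambda\rceil$:
>    - Client $i$ runs SGDA from $z^{k-1}$ on the operator $G_i(z)-w_i^{k-1}+\lambda(z-z^{k-1})$ and obtains $z_i^k$. The number of steps is large enough that the mean squared residual, averaged over clients, is at most $r^2/100$.
>    - Set $z^k=\frac1n\sum_iz_i^k$ and $w_i^k=w_i^{k-1}-\lambda(z_i^k-z^k)$.
> 3. **Return** $\frac1S\sum_{k=1}^Sz^k$.

Step 2 is Spingarn's splitting [16], also known as consensus ADMM. Step 1 uses control variates as in SCAFFOLD [9]. Our contribution to the method is the choice of $\lambda$ and of the tracked blocks at each scale.

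## 4 Strongly-Convex-Strongly-Concave Case

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Strong Concavity).** Each $f_i(x,\cdot)$ is $\mu_y$-strongly concave.

**Assumption 3 (Strong Convexity).** Each $f_i(\cdot,y)$ is $\mu_x$-strongly convex.

Let $z^*$ be the saddle point of $F$. Put $\kappa_x=L/\mu_x$, $\kappa_y=L/\mu_y$ and $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. Quantities defined below for one block are defined for the other by exchanging $x$ and $y$.

**Definition 1 (Heterogeneity [6]).** The numbers $\Delta_x\le\zeta_x\le\infty$, with $\Delta_x$ finite, are known bounds
$$\frac1n\sum_i\|\nabla_xf_i(z^*)\|^2\le\Delta_x,\qquad \sup_z\frac1n\sum_i\|\nabla_xf_i(z)-\nabla_xF(z)\|^2\le\zeta_x.$$

For a scale $r>0$, define
$$a_y(r)=\frac1r\sqrt{\frac{\Delta_y}{\mu_y}},\qquad b_x(r)=\frac1r\sqrt{\frac{n\zeta_x}{\mu_x}},\qquad g_y(r)=\min\Big\{a_y(r),\sqrt{\kappa_yb_x(r)}\Big\}.$$
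Let $\Lambda(K,m)=K\log(1+m/K)$. This is of order $m$ when $m\le K$ and grows logarithmically in $m$ afterwards.

**Main techniques.** The difference $f_i-F$ is $\sqrt{n\zeta_x}$-Lipschitz in $x$ and smooth in $y$. Landau's interpolation inequality then shows that its *dual* gradient changes by only $O\big((L\sqrt{n\zeta_x}\|x-x'\|)^{1/2}\big)$ when $x$ moves to $x'$. Dual control variates can therefore be accurate long before $x^*$ is known.

The factor $n$ in this argument looks wasteful, because few clients can deviate by $\sqrt{n\zeta_x}$ at any one point. Our hard instance lets each client do so at a different point. Every client holds all the links of a clipped bilinear chain, but sees them mixed with its own private directions. These directions disconnect the chain for that client and cancel in the average.

**Theorem 4.1.** *Let $\kappa_x,\kappa_y\ge2$ and $\epsilon>0$. Fix any $D_0\ge8\big(\epsilon+\sqrt{\Delta_x/\mu_x+\Delta_y/\mu_y}\big)$. Consider the instances that satisfy Assumptions 1–3, the bounds of Definition 1, and $\|z^*\|_\mu\le D_0$. The least number of rounds in which an algorithm can guarantee $\mathbb E\|\hat z-z^*\|_\mu^2\le\epsilon^2$ is $\Theta(1+\mathcal R_x+\mathcal R_y)$, where*
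$$\mathcal R_y=\Lambda\big(\sqrt{\kappa_y},\,a_y(\epsilon)\big)+\Lambda\big(\sqrt{\kappa_x\kappa_y},\,g_y(\epsilon)\big).$$

Appendix A contains the proof. The parameters $D_0$ and $\sigma$ affect only the number of local steps.

For an example, take $\mu_x=\mu_y=\epsilon=1$, $L=\kappa$, $\Delta_x=0$ and $\Delta_y=\zeta_y=\kappa^2$. Without a bound on $\zeta_x$, the complexity is $\Theta(\kappa)$, even though all primal gradients agree at the saddle point. With $\zeta_x=1$, it is
$$\Theta\big(\sqrt\kappa\log\kappa+\min\{n^{1/4}\sqrt\kappa,\ \kappa\}\big).$$
A few clients can solve this problem at the accelerated rate of minimization, whereas $\kappa^2$ clients gain nothing from the bound on $\zeta_x$.

The dependence on $n$ comes from the order of the supremum and the average in Definition 1. If the $\zeta$ bounds hold for each client separately, the theorem holds with $n$ replaced by $1$ in $b_x$ and $b_y$.

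## 5 Nonconvex-Strongly-Concave Case

We now drop Assumption 3 and write $\mu=\mu_y$ and $\kappa=L/\mu$.

**Definition 2 (Envelopes).** Let $\Phi(x)=\max_yF(x,y)$ and $\Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}$.

**Assumption 4 (Initial Gaps).** $\Phi(0)-\inf\Phi\le D$ and $\Phi(0)-F(0,0)\le D$.

**Theorem 5.1.** *Let $\zeta_x,\zeta_y$ be finite, $\kappa\ge C$, and $0<\epsilon^2\le c\min\{LD,\zeta_x+\kappa\zeta_y\}$. Put $m_x=\sqrt{\zeta_x}/\epsilon$ and $m_y=\sqrt{\kappa\zeta_y}/\epsilon$. Under Assumptions 1, 2 and 4 and the $\zeta$ bounds of Definition 1, the least number of rounds in which an algorithm can guarantee $\mathbb E\|\nabla\Phi_{1/2L}(\hat x)\|\le\epsilon$ is $\Theta(\mathcal N\,LD/\epsilon^2)$, where*
$$\mathcal N=1+\min\{m_y,\sqrt\kappa\}+\min\{m_x,\ n^{1/4}\sqrt{m_y},\ \sqrt\kappa\}.$$
*The lower bound also holds for the criterion $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$.*

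Appendix B contains the proof. The theorem shows that the asymmetry between $\zeta_x$ and $\zeta_y$ in [6] reflects a property of the problem.

If $\zeta_y=0$, then $O(LD/\epsilon^2)$ rounds suffice, whatever $\kappa$ and $\zeta_x$ are. If $\zeta_y\ge\epsilon^2$, then $\Omega(\sqrt\kappa LD/\epsilon^2)$ rounds are needed even when $\zeta_x=0$. In the range $\zeta_y\le\epsilon^2\le c\kappa\zeta_y$, the complexity for bounded $n$ is $\Theta(LD\sqrt{\kappa\zeta_y}/\epsilon^3)$. Thus the exponent obtained for local SGDA in [14] is unavoidable for every method in this range.

## 6 Conclusions and Path Forward

We determined the communication cost of the four heterogeneity measures of [6] for two function classes. In both, the primal and dual measures combine in a term that grows like $n^{1/4}$.

Three questions remain. Our upper bounds minimize rounds and do not establish a linear speedup in samples, so the trade-off at small $\tau$ is open. With exact gradients, our instances still constrain methods whose queries lie in the span of observed gradient blocks, but the extension to general algorithms uses $\sigma>0$. Finally, Theorem 5.1 does not cover accuracies coarser than the heterogeneity level $\sqrt{\zeta_x+\kappa\zeta_y}$.

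# Appendix

## A Strongly-Convex-Strongly-Concave Setting

### A.1 Overview of proof techniques

We work in the normalized variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$, and run Algorithm 1 in them. Both moduli become one. The $xx$, $yy$ and $xy$ blocks of second derivatives are bounded by $\kappa_x$, $\kappa_y$ and $\sqrt{\kappa_x\kappa_y}$. Here and below, second derivatives are understood almost everywhere. We keep the symbols $\Delta,\zeta$ for the normalized bounds, so that $a_y=\sqrt{\Delta_y}/r$ and $b_x=\sqrt{n\zeta_x}/r$.

Define
$$K_y(r)=\sqrt{\kappa_y\big(1+\min\{b_x(r),\kappa_x\}\big)},\qquad N_y=\min\{a_y,K_y\},\qquad\lambda=1+N_x+N_y.$$
The function $\lambda$ is nonincreasing and satisfies $\lambda(r/2)\le2\lambda(r)$. Also, $N_y$ lies between the maximum and the sum of
$$\min\{a_y,\sqrt{\kappa_y}\}\qquad\text{and}\qquad\min\{g_y,\sqrt{\kappa_x\kappa_y}\}.\tag{2}$$

The *stage at scale $r$* is Algorithm 1 with weight $\lambda(r)$. It tracks $y$ exactly when $K_y(r)<a_y(r)$, and likewise for $x$. Lemmas A.1 and A.2 show that it halves the error. Lemmas A.3 and A.4 provide the tools for the lower bound.

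For random vectors indexed by clients, write $\|\xi_i\|_{\rm av}^2=\mathbb E\frac1n\sum_i\|\xi_i\|^2$. Subtracting the client average does not increase this norm.

Call $z$ **$r$-accurate** if $\|z-z^*\|_{\rm av}\le r$, if
$$\|\nabla_yf_i(x^*,y)-\nabla_yf_i(z^*)\|_{\rm av}\le\Big(\sqrt{\kappa_y}+\frac{\kappa_y}{\lambda(r)}\Big)r,\tag{3}$$
and if the analogue of (3) with the blocks exchanged holds. An $r$-accurate point is $r'$-accurate for every $r'\ge r$.

### A.2 Proof of technical lemmas

The first lemma is the source of the cross term in the upper bound. Put $w_i^*=G_i(z^*)$.

**Lemma A.1.** *If $z^0$ is $r$-accurate, the stage at scale $r$ has $\|w_i^0-w_i^*\|_{\rm av}\le6\lambda(r)r$.*

*Proof.* Sampling contributes at most $r$. By symmetry, it suffices to bound the dual error by $6N_yr$ when gradients are exact. If $y$ is not tracked, this error is at most $\sqrt{\Delta_y}=N_yr$.

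Suppose $y$ is tracked, so that $\lambda\ge N_y=K_y\ge\sqrt{\kappa_y}$. Write $z^0=(x,y)$ and $h_i=f_i-F$. Up to sign, the error is $\nabla_yh_i(x,y)-\nabla_yh_i(z^*)$. By (3),
$$\|\nabla_yh_i(x^*,y)-\nabla_yh_i(z^*)\|_{\rm av}\le2\sqrt{\kappa_y}\,r\le 2K_yr.$$

The remaining part is $\nabla\phi_i(y)$, where $\phi_i=h_i(x,\cdot)-h_i(x^*,\cdot)$. Smoothness gives $\|\nabla\phi_i(y)\|_{\rm av}\le\sqrt{\kappa_x\kappa_y}\,r$.

For a second bound, note that $\phi_i$ is $4\kappa_y$-smooth and that $|\phi_i|\le\sqrt{n\zeta_x}\|x-x^*\|$ everywhere. Therefore
$$\|\nabla\phi_i(y)\|^2\le8\kappa_y\big(\phi_i(y)-\inf\phi_i\big)\le16\kappa_y\sqrt{n\zeta_x}\,\|x-x^*\|.$$
This gives $\|\nabla\phi_i(y)\|_{\rm av}\le4\sqrt{\kappa_yb_x}\,r$. The smaller of the two bounds is at most $4K_yr$. ∎

The next lemma uses the standard potential argument for ADMM [7], and checks in addition that (3) is preserved.

**Lemma A.2.** *The stage at scale $r$ maps an $r$-accurate point to an $r/2$-accurate point. It uses $O(\lambda(r))$ rounds and a dimension-independent number of local steps.*

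*Proof.* Let
$$B_i(z)=f_i(x,y^*)-f_i(x^*,y)-\langle w_i^*,z-z^*\rangle.$$
This is the sum of the Bregman divergences of $f_i(\cdot,y^*)$ at $x^*$ and of $-f_i(x^*,\cdot)$ at $y^*$. Hence $B_i$ is convex, and
$$\|z-z^*\|^2\le2B_i(z),\qquad\|\nabla_yf_i(x^*,y)-\nabla_yf_i(z^*)\|^2\le2\kappa_yB_i(z).\tag{4}$$
Adding the strong convexity and strong concavity inequalities at $z$ gives
$$B_i(z)+\tfrac12\|z-z^*\|^2\le\langle G_i(z)-w_i^*,z-z^*\rangle.\tag{5}$$

Let $\eta_i^k$ be the local residual. The updates imply
$$G_i(z_i^k)=w_i^k+\lambda(z^{k-1}-z^k)+\eta_i^k,\qquad\sum_iw_i^k=\sum_iw_i^*=0.$$
Thus, at $z=z_i^k$, the client average of the right side of (5) equals the client average of
$$\tfrac1\lambda\langle w_i^k-w_i^*,w_i^{k-1}-w_i^k\rangle+\lambda\langle z^k-z^*,z^{k-1}-z^k\rangle+\langle\eta_i^k,z_i^k-z^*\rangle.$$
Set $E_k=\lambda\|z^k-z^*\|_{\rm av}^2+\lambda^{-1}\|w_i^k-w_i^*\|_{\rm av}^2$. Apply $2\langle u,v-u\rangle\le\|v\|^2-\|u\|^2$ to the first two terms and Young's inequality to the third. We get
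$$\frac2n\sum_i\mathbb EB_i(z_i^k)\le E_{k-1}-E_k+\frac{r^2}{100}.$$
Lemma A.1 gives $E_0\le37\lambda r^2$, and $S\le161\lambda$. So for every $k\le S$,
$$E_k+\sum_{j\le k}\frac2n\sum_i\mathbb EB_i(z_i^j)\le40\lambda r^2.\tag{6}$$

Let $\hat z_i=\frac1S\sum_kz_i^k$. The output $\hat z$ is the average of these points. By convexity and (6), $\frac2n\sum_i\mathbb EB_i(\hat z_i)\le r^2/4$. Then (4) gives
$$\|\hat z-z^*\|_{\rm av}\le r/2,\qquad \|\nabla_yf_i(x^*,\hat y_i)-\nabla_yf_i(z^*)\|_{\rm av}\le\sqrt{\kappa_y}\,r/2.$$
Moreover, $\hat z_i-\hat z=(w_i^0-w_i^S)/(\lambda S)$, so
$$\|\hat z_i-\hat z\|_{\rm av}\le\frac{(6+\sqrt{40})r}{S}\le\frac{r/2}{\lambda(r/2)}.$$
Replacing $\hat y_i$ by $\hat y$ costs at most $\kappa_y$ times this quantity. This proves (3) at scale $r/2$. The primal condition is symmetric.

It remains to bound the local work. Each local operator is $1$-strongly monotone and has a dimension-independent Lipschitz constant $L_0$. Let $z^\circ$ be its zero. An SGDA step of size $\alpha\le L_0^{-2}$ satisfies
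$$\mathbb E\|z^+-z^\circ\|^2\le(1-\alpha)\mathbb E\|z-z^\circ\|^2+\alpha^2\sigma^2/\min\{\mu_x,\mu_y\}.$$
The initial distance is at most $\|G_i(z^{k-1})-w_i^{k-1}\|$, whose mean square is controlled by $E_{k-1}\le40\lambda r^2$. By induction on $k$, a fixed number of steps achieves the required residual. ∎

We now construct the hard chain.

**Cutoffs.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. In any dimension, define
$$\pi(z)=\chi(\|z\|)z,\qquad P(z)=C_P\int_0^{\|z\|}\min\{(\rho-1)_+,2\}\,d\rho.$$
We have $\|\pi\|\le3$. The first two derivatives of $\pi$ are bounded independently of the dimension, and the second vanishes outside the shell $2\le\|z\|\le3$.

The function $P$ is convex, vanishes on the unit ball, and has bounded first and second derivatives. On the shell, its radial curvature is $C_P$ and its tangential curvature is at least $C_P/2$. We can therefore fix a universal $C_P$ such that
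$$P+\langle\xi,\pi\rangle\ \text{ is convex whenever }\|\xi\|\le3.\tag{7}$$

For $\theta=(t,v')$, with $t$ of the same dimension as $s$, let
$$\psi(s,\theta)=\chi(\|s\|)\,\chi(\|\theta\|)\,\langle s,t\rangle+P(s)-P(\theta).$$
By (7), $\psi$ is convex in $s$ and concave in $\theta$. Its first and second derivatives are bounded by $C$. Let $H$ be the Huber function, equal to $\|t\|^2/2$ for $\|t\|\le1$ and to $\|t\|-1/2$ otherwise.

**Private directions.** Let $e_1,\dots,e_n\in\mathbb R^{n-1}$ be the unit vertices of a regular simplex. They satisfy
$$\sum_ie_i=0,\qquad\langle e_i,e_j\rangle=-\frac1{n-1}\ \ (i\ne j),\qquad\frac1n\sum_ie_ie_i^\top=\frac I{n-1}.$$

Take a disjoint union of directed paths, and order the nodes path by path. Node $l$ carries a variable $p_l=(u_l,v_l)\in\mathbb R\times\mathbb R^{n-1}$ and a weight $\omega_l\in(0,1]$. The edge from $l-1$ to $l$, if present, carries a scalar $s_l$. For each edge and each node, respectively, define
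$$t_{i,l}=\omega_{l-1}\big(u_{l-1}+\langle e_i,v_{l-1}\rangle\big)-\omega_l\big(u_l-\langle e_i,v_l\rangle\big),\qquad v^\perp_{i,l}=v_l-\langle e_i,v_l\rangle e_i.$$
The linear map $\theta_i(p)=(t_i,v_i^\perp)$ has norm at most $2$. When $v=0$, all the $t_i$ equal $\mathsf Tu$, where $(\mathsf Tu)_l=\omega_{l-1}u_{l-1}-\omega_lu_l$.

For parameters $N>0$ and $A\in\{0\}\cup[1,\infty)$, set
$$W_i(s,p)=\tfrac12\|s\|^2-\tfrac12\|p\|^2+\begin{cases}A\,\psi\big(s,N\theta_i(p)/A\big),&A\ge1,\\-H(Nt_i),&A=0.\end{cases}$$
Let $W$ be the client average. By the *spread* of a family of vectors we mean its root mean square deviation from its average.

For a node $l$ that does not start a path, let $V(l)$ be the subspace on which all later nodes and their entering edges vanish. Let $V^i(l)\subset V(l)$ impose in addition that $p_l\in\operatorname{span}\{(1,-e_i)\}$.

**Lemma A.3.**

*(a) $W_i$ is $1$-strongly convex in $s$ and $1$-strongly concave in $p$, and $W_i(s,0)\ge0\ge W_i(0,p)$. Its $ss$, $pp$ and $sp$ second derivatives are bounded by $1+CA$, $1+CN^2/(1+A)$ and $CN$. The last block vanishes if $A=0$.*

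*(b) At every point, the spread of $\nabla_pW_i$ is at most $CN$ and the spread of $\nabla_sW_i$ is at most $CA/\sqrt n$. The latter is zero when $v=0$.*

*(c) Suppose $v=0$ and $N\|\mathsf Tu\|\le1$. Take $s=-N\mathsf Tu$ if $A\ge1$, and $s=0$ if $A=0$. Then $\nabla_sW=0$, $\nabla_vW=0$ and $\nabla_uW=-u-N^2\mathsf T^\top\mathsf Tu$.*

*(d) $\nabla W_i$ maps $V^i(l)$ into itself.*

*Proof.* Part (a) and the first bound in (b) follow from the properties of $\psi$ and $H$ by the chain rule.

For the rest of (b), we may assume $A\ge1$. The gradient $\nabla_sW_i$ is an affine function of $\pi(N\theta_i/A)$. This function is common to all clients, and its linear part has norm at most $CA$. When $v=0$, all the $\theta_i$ coincide. In general, after rescaling $p$, it suffices to show that the spread of $\pi(\theta_i)$ is at most $C/\sqrt n$. This is immediate for $n=2$, so let $n\ge3$.

Suppose $\|v\|\le6$, and put $\theta_0=(\mathsf Tu,v)$. Then
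$$\frac1n\sum_i\|\theta_i-\theta_0\|^2\le\frac5n\sum_{i,l}\langle e_i,v_l\rangle^2=\frac{5\|v\|^2}{n-1}.$$
Since $\pi$ is Lipschitz, the claim follows.

Suppose $\|v\|>6$. For $i\ne j$ we have $|\langle e_i,e_j\rangle|\le1/2$, so $e_ie_i^\top+e_je_j^\top\preceq\frac32I$. Therefore
$$\|v_i^\perp\|^2+\|v_j^\perp\|^2\ge\|v\|^2/2>18.$$
At most one client has $\|\theta_i\|<3$, and $\pi(\theta_i)=0$ for all the others. The spread is at most $3/\sqrt n$.

At the point in (c), the last term of $W_i$ has the same gradient as $N\langle s,t_i\rangle$ if $A\ge1$, and as $-\frac{N^2}2\|t_i\|^2$ if $A=0$. This gives the $s$ and $u$ gradients. The $v_l$ gradient is $e_i$ times a scalar independent of $i$, so its average vanishes.

For (d), take a point of $V^i(l)$. There $u_l+\langle e_i,v_l\rangle=0$. Hence $s_{l'}=t_{i,l'}=0$ for $l'>l$, and $v^\perp_{i,l'}=0$ for $l'\ge l$. All cutoffs are radial. So the derivatives of the last term with respect to $s_{l'}$ and $t_{i,l'}$ are linear combinations of those two numbers, and its derivative with respect to $v^\perp_{i,l'}$ is a multiple of that vector. Later variables therefore receive zero gradient. Node $l$ receives gradient only through $t_{i,l}$ and $-\frac12\|p_l\|^2$, and both contributions are multiples of $(1,-e_i)$. ∎

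The last lemma turns invariant subspaces into a restriction on all algorithms. We state it in the original variables. Let $Q(z)=\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$, where $0\le\mu_x,\mu_y\le L$. For a pair $U=(U_x,U_y)$ of linear isometric embeddings into $\mathbb R^d$, define
$$f_i^U(z)=f_i(U^\top z)+Q(z-UU^\top z).$$
This operation preserves our assumptions and heterogeneity bounds, with $\mu_x=0$ in the nonconvex case.

**Lemma A.4.** *Let the $f_i$ be $L$-smooth. Suppose there are subspaces $V_{k-1}\subset V_k^i\subset V_k$ for $1\le k\le R$, each the product of a primal and a dual subspace, such that $\nabla f_i(V_k^i)\subset V_k^i$. For every $R$-round algorithm and every $\delta>0$, there are $U$ and admissible oracles for the $f_i^U$ such that $\operatorname{dist}(U^\top\hat z,V_R)\le\delta$ with probability at least $3/4$.*

*Proof.* The functions $\tilde f_i=f_i-Q$ are $2L$-smooth and have the same invariant subspaces. Also, $\nabla f_i^U(z)=\nabla Q(z)+U\nabla\tilde f_i(U^\top z)$.

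For client $i$, let $\Pi_k$ project onto $V_k^i$, and put $\Pi_0=0$ and $\Pi_{R+1}=I$. Define $[\xi]=\Pi_k\xi$, where $k$ is the largest index with $\|(\Pi_k-\Pi_{k-1})\xi\|>\delta$, or $k=0$ if there is none. Then $\|\xi-[\xi]\|^2\le(R+1)\delta^2$, and for every $k$,
$$\|\xi-\Pi_k\xi\|\le\delta\quad\Longrightarrow\quad[\xi]=[\Pi_k\xi].\tag{8}$$

Let $\tilde g=\nabla Q(z)+U\nabla\tilde f_i([U^\top z])$ and $\varrho=1/(8n\tau R)$. The oracle draws a fresh $\beta\sim\operatorname{Bernoulli}(\varrho)$ and returns
$$\tilde g+\frac\beta\varrho\big(\nabla f_i^U(z)-\tilde g\big).$$
It is unbiased. Its variance is at most $4L^2(R+1)\delta^2/\varrho$, which is at most $\sigma^2$ after decreasing $\delta$ if necessary.

Draw $U_x$ and $U_y$ independently and uniformly. Consider an ideal run in which every query in round $k$ is answered by $\nabla Q(z)+U\nabla\tilde f_i([\Pi_kU^\top z])$. These answers have norm at most $\|\nabla f_i(0)\|+3L\|z\|$. Hence all ideal queries and the ideal output have norm at most some $\rho$ independent of $d$.

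By induction, client $i$'s ideal queries in round $k$ are determined by the algorithm's seed and the restriction of $U$ to $V_k^i$. Condition on these. Each primal or dual unit vector orthogonal to $V_k^i$ is then mapped to a uniform unit vector in a subspace of dimension at least $d-d_0$, where $d_0$ is the original total dimension. Thus each such query satisfies
$$\mathbb E\|(I-\Pi_k)U^\top z\|^2\le\frac{\rho^2d_0}{d-d_0}.$$
The same argument applies to the output and $V_R$.

For large $d$, Markov's inequality and a union bound make all these distances at most $\delta$ with probability at least $7/8$. All the $\beta$ vanish with probability at least $7/8$. On both events, (8) shows that the real and ideal runs coincide. Averaging over $U$ yields one fixed embedding. ∎

### A.3 Proof of Theorem 4.1

**Upper bound.** Let $J\ge0$ be the least integer such that $r_0=2^J\epsilon\ge4\sqrt{\Delta_x+\Delta_y}$. Then $\lambda(r_0)\le2$.

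By strong monotonicity, the saddle point of $f_i$ is within $\|w_i^*\|$ of $z^*$. In the first round, each client finds its own saddle point to root mean square error $r_0/4$. The bound $D_0$ makes the required number of steps dimension-independent. The average $z$ of these points has $\|z-z^*\|_{\rm av}\le r_0/2\le r_0/\lambda(r_0)$, so it is $r_0$-accurate by smoothness.

Run the stages at scales $2^J\epsilon,\dots,2\epsilon$. By Lemma A.2, the output is $\epsilon$-accurate after $O\big(1+\sum_{j=1}^J\lambda(2^j\epsilon)\big)$ rounds.

Let $(g,K)$ be either $(a_y,\sqrt{\kappa_y})$ or $(g_y,\sqrt{\kappa_x\kappa_y})$. For $\alpha\ge1$,
$$g(\epsilon)/\alpha\le g(\alpha\epsilon)\le g(\epsilon)/\sqrt\alpha.\tag{9}$$
Hence $\sum_{j\ge0}\min\{g(2^j\epsilon),K\}\le C\Lambda(K,g(\epsilon))$. By (2), the terms $N_y$ sum to $O(\mathcal R_y)$, and likewise for $N_x$. Finally,
$$J=O\big(1+\log(1+a_x(\epsilon)+a_y(\epsilon))\big)=O(1+\mathcal R_x+\mathcal R_y),$$
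because $\Lambda(K,m)\ge\log(1+m)$ for $K\ge1$.

**Lower bound.** Exchanging the blocks and negating the objectives preserves the problem class. It therefore suffices to prove $R\ge c\mathcal R_y$, and we may assume $\Delta_y>0$.

Fix $r>0$ and a small universal $c_0$. Put $N=c_0N_y(r)$. Put $A=c_0\min\{b_x(r),\kappa_x\}$ if this number is at least one, and $A=0$ otherwise. Then
$$A\le c_0\kappa_x,\qquad\frac{N^2}{1+A}\le2c_0\kappa_y,\qquad N\le c_0\sqrt{2\kappa_x\kappa_y}.\tag{10}$$

Use one path with nodes $0,\dots,2R+1$ and unit weights. With $(s,p)=(x,y)/r$, let
$$f_i(x,y)=r^2\big(W_i(s,p)+\phi u_0\big),$$
where the scalar $\phi$ is chosen next.

Define $\gamma$ by $2N\sinh(\gamma/2)=1$, so that $\gamma\le1/N$. Let
$$u_l^*=\beta\cosh\big(\gamma(2R+\tfrac32-l)\big),$$
with $\beta>0$ chosen so that $\|u^*\|=1$. We have $2N^2(\cosh\gamma-1)=1$, and the formula gives $u^*_{2R+2}=u^*_{2R+1}$. So $u^*+N^2\mathsf T^\top\mathsf Tu^*$ vanishes except at node $0$. Let $\phi$ be its value there. Moreover,
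$$N(\mathsf Tu^*)_l=\beta\sinh\big(\gamma(2R+2-l)\big)\in[0,u^*_{l-1}],$$
so $N\|\mathsf Tu^*\|\le1$. By Lemma A.3(c), the saddle point has $u=u^*$, $v=0$ and $\|z^*\|\le\sqrt2\,r$.

We check that the instance belongs to the class when $c_0$ is small. By Lemma A.3(b), its dual spread is everywhere at most $CNr\le\sqrt{\Delta_y}\le\sqrt{\zeta_y}$. Its primal spread is everywhere at most $CAr/\sqrt n\le\sqrt{\zeta_x}$, and it is zero at $z^*$. By Lemma A.3(a) and (10), its Hessian in the original variables has norm at most $\max\{\mu_x,\mu_y\}+Cc_0L\le L$.

Apply Lemma A.4 with $V_0=\{0\}$, $V_k=V(k)$ and $V_k^i=V^i(k)$. The sequence $u^*$ is decreasing and satisfies $u^*_{l+1}\ge e^{-\gamma}u^*_l$. Therefore
$$\sum_{l>R}(u_l^*)^2\ge e^{-2\gamma(R+1)}\sum_{l\le R}(u_l^*)^2\ge\tfrac12e^{-2(R+1)/N}.$$
For small $\delta$, the mean squared error of the algorithm is thus at least $\frac14r^2e^{-2(R+1)/N}$. Accuracy $\epsilon$ requires
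$$R+1\ge c_0N_y(r)\log\frac r{2\epsilon}.\tag{11}$$

For either pair $(g,K)$ above, set $m=g(\epsilon)/K$ and $r=2e(1+m)\epsilon$. Then $\sqrt2\,r\le D_0$. By (2) and (9), $N_y(r)\ge\frac K{2e}\frac m{1+m}$. Since $m\ge\log(1+m)$, inequality (11) gives
$$R+1\ge\frac{c_0K}{2e}\cdot\frac m{1+m}\big(1+\log(1+m)\big)\ge\frac{c_0}{2e}\Lambda(K,g(\epsilon)).$$
This holds for both terms of $\mathcal R_y$, which proves the theorem. ∎

If the $\zeta$ bounds hold for each client, Lemma A.1 applies with $\zeta_x$ in place of $n\zeta_x$. In the hard instance, each client's primal deviation is at most $CAr$ and its dual deviation is at most $CNr$. Both proofs therefore apply with $n=1$ in $b_x$ and $b_y$, as claimed in Section 4.

## B Proof of Nonconvex-Strongly-Concave Case

### B.1 Overview of proofs

For the upper bound, we take normalized gradient steps on $\Phi_{1/2L}$. The gradient at a center $\bar x$ is $2L(\bar x-x^*)$, where $z^*$ is the saddle point of the subproblem with local objectives $f_i+L\|x-\bar x\|^2$.

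This subproblem has $\mu_x=L$, $\kappa_x=3$ and $\kappa_y=3\kappa$. Its dissimilarities are unchanged, and we use them also as bounds on $\Delta_x$ and $\Delta_y$. Lemmas A.1 and A.2 remain valid for random centers, since their proofs take expectations of pathwise inequalities. We show that a constant number of stages suffices after each move of the center.

For the lower bound, we connect many copies of the chain by nonconvex switches. At an approximately stationary point, at most one copy is active, so the cutoffs do not affect it. That copy then produces a large gradient in the next switch.

### B.2 Proof of technical lemmas

Put $r=\epsilon/(16\sqrt L)$ and $h=\epsilon/(4L)$. Accuracy refers to the normalized variables of the subproblem.

**Lemma B.1.** *The origin is $15\sqrt D$-accurate for the center $0$. If a point is $r$-accurate and the center moves by at most $h$, the point is $65r$-accurate for the new center.*

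*Proof.* Work in normalized variables, and let $z^*$ be the saddle point for the center under consideration. Suppose $z$ and $x'$ satisfy
$$\|z-z^*\|_{\rm av}\le\rho,\qquad\|x'-x^*\|_{\rm av}\le\rho,\qquad\|\nabla_yf_i(x',y)-\nabla_yf_i(x',y^*)\|_{\rm av}\le\Big(\sqrt{\kappa_y}+\frac{\kappa_y}{\lambda(\rho)}\Big)\rho.\tag{12}$$
Then $z$ is $5\rho$-accurate. Indeed, replacing $x'$ by $x^*$ in both gradients costs at most $2\sqrt{3\kappa_y}\,\rho$, and the primal condition follows from $\kappa_x=3$.

If $y'$ maximizes $F(x',\cdot)$, averaging the clients' Bregman inequalities gives, for every $y$,
$$\max\Big\{\|y-y'\|^2,\ \frac1{n\kappa_y}\sum_i\|\nabla_yf_i(x',y)-\nabla_yf_i(x',y')\|^2\Big\}\le2\big(\Phi(x')-F(x',y)\big).\tag{13}$$

For the first claim, take $x'=0$. We have $\|x^*\|^2=\Phi_{1/2L}(0)-\Phi(x^*)\le D$ and $F(0,y^*)\ge\Phi_{1/2L}(0)\ge\Phi(0)-D$. Apply (13) with $y=0$ and with $y=y^*$. The triangle inequality gives (12) for $z=0$ and $\rho=3\sqrt D$.

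For the second claim, let $z'=(x',y')$ be the old saddle point and $\bar F$ the new objective. Then $\|\nabla\bar F(z')\|\le2\sqrt L\,h=8r$, so $\|z'-z^*\|\le8r$. The saddle inequalities give $\bar F(x',y^*)\ge\bar F(x^*,y')$. Hence, by convexity,
$$\Phi(x')-F(x',y^*)\le\bar F(x',y')-\bar F(x^*,y')\le64r^2.$$
Combine (13) at $y=y^*$ with the old accuracy condition (3). This gives (12) with $\rho=13r$. ∎

We next define the hard instance. Take $M$ paths, each with nodes $0,\dots,\ell$, where $\ell\ge2$. Give the two end nodes of each path weight $\ell^{-1/2}$ and the other nodes weight one. Use $W_i$ with $N=4\ell$, and write $u_{j,l}$ for the $u$ coordinate of node $l$ on path $j$.

Introduce switches $q\in\mathbb R^M$, with the convention $q_0=1$. Define
$$\chi_0(a)=\chi(8|a|),\qquad\chi_1(a)=\chi_0(a-1),\qquad\gamma_j(q)=\chi_1(q_{j-1})\chi_0(q_j).$$
Let $\varphi(0)=0$ and $\varphi'(a)=-\min\{|a|,1-a\}$. Then $\varphi\ge-1/4$ and $|\varphi'(a)|=\operatorname{dist}(a,\{0,1\})$.

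For a sign $\varsigma\in\{1,-1\}$, set
$$\Gamma_i=W_i(s,p)+\sum_{j=1}^M\Big[\gamma_j(q)\big(\pi(u_{j,0})-\varsigma q_j\pi(u_{j,\ell})\big)-P(u_{j,0})-P(u_{j,\ell})\Big],$$
$$f_i=\varsigma\Gamma_i-C_1\sum_{j<M}\chi_1(q_{j+1})\chi_0(q_j)q_j+C_2\sum_{j=1}^M\varphi(q_j).$$
If $\varsigma=1$, take $x=(q,s)$ and $y=p$. If $\varsigma=-1$, take $x=(q,p)$ and $y=s$.

The derivatives $\partial_{q_j}\Gamma_i$ are bounded by a universal constant. Fix $C_1\ge1+\sup|\partial_{q_j}\Gamma_i|$. Then fix a universal $C_2$ so large that $|\partial_{q_j}F|>1$ whenever $\operatorname{dist}(q_j,\{0,1\})\ge1/4$.

**Lemma B.2.**

*(a) Each $f_i$ is $1$-strongly concave in $y$. The function $f_i-\varsigma W_i$ is common to all clients and is $C$-smooth. Both gaps in Assumption 4 are at most $CM$.*

*(b) For $R=M(\ell-1)$, there are subspaces as in Lemma A.4 with $q_M=0$ on $V_R$.*

*(c) $\|\nabla F\|>1/20$ at every point with $|q_M|\le1/4$.*

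*Proof.* (a) By (7), each bracket in $\Gamma_i$ is concave in $p$. Strong concavity follows from Lemma A.3(a). Each added term has bounded second derivatives, and each variable occurs in a bounded number of terms. This gives smoothness. Finally, $W_i(s,0)\ge0\ge W_i(0,p)$ implies, for either sign, that $F(x,0)\ge-CM$, $F(0,0)=0$ and $\Phi(0)\le3$.

(b) List the $M(\ell-1)$ interior nodes in order. Suppose the $k$th is node $l$ and lies on path $j$. Let $V_k$ and $V_k^i$ be $V(l)$ and $V^i(l)$, enlarged by the coordinates $q_1,\dots,q_{j-1}$. Put $V_0=\{0\}$.

Lemma A.3(d) handles $W_i$. On $V_k^i$, we have $q_j=\dots=q_M=0$ and $u_{j,\ell}=0$, and all later paths vanish. Near zero, $\chi_1$ and $P$ vanish and $\chi_0$ is constant. Also $\pi(0)=\varphi'(0)=0$. So the added terms have zero gradient in all these coordinates. They do not involve interior nodes, and invariance follows.

(c) Suppose $\|\nabla F\|\le1/20$. By the choice of $C_2$, each switch is at distance less than $1/4$ from $0$ or from $1$. Call it *off* or *on* accordingly. All factors $\chi_0$ and $\chi_1$ are then locally constant.

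If $q_j$ is off and $q_{j+1}$ is on, then $\varphi'(q_j)\le0$ and the choice of $C_1$ give $\partial_{q_j}F\le-1$. This is impossible. Since $q_M$ is off, there is an index $j_0$ such that exactly $q_{j_0},\dots,q_M$ are off. Thus $\gamma_{j_0}=1$, all other $\gamma_j$ vanish, and
$$\partial_{q_{j_0}}F\le-\pi(u_{j_0,\ell}).\tag{14}$$

We locate the saddle point of the client average $\Gamma(q,\cdot,\cdot)$. Let $u$ vanish outside path $j_0$. On that path, let it maximize
$$u_0-\varsigma q_{j_0}u_\ell-\tfrac12\|u\|^2-\tfrac{N^2}2\|\mathsf Tu\|^2.$$
Put $\tilde u_l=\sqrt\ell\,\omega_lu_l$ and $o^2=\ell\sum_l(\tilde u_{l-1}-\tilde u_l)^2$, with $o\ge0$. The objective becomes
$$\tilde u_0-\varsigma q_{j_0}\tilde u_\ell-\tfrac12\sum_l\nu_l\tilde u_l^2-8o^2,$$
where $\nu_l=1$ at the ends and $\nu_l=1/\ell$ elsewhere. The total weight $\bar\nu$ lies in $[2,3]$.

Let $m$ be the $\nu$-weighted mean of $\tilde u$. By Cauchy–Schwarz, $|\tilde u_l-m|\le o$ for all $l$. Optimality along the constant direction gives $\bar\nu m=1-\varsigma q_{j_0}$, so $m\in[1/4,5/8]$. Optimality along $\tilde u$ gives
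$$\bar\nu m^2+16o^2\le\sum_l\nu_l\tilde u_l^2+16o^2=\tilde u_0-\varsigma q_{j_0}\tilde u_\ell\le\bar\nu m^2+\tfrac54o.$$
Hence $o\le5/64$. It follows that $N\|\mathsf Tu\|=4o\le1$ and $u_0,u_\ell\in[1/6,3/4]$. On this interval, $\pi$ is the identity and $P$ vanishes. By Lemma A.3(c), we have found the $u$ component of the saddle point.

By strong monotonicity, the original point $(s,p)$ is within $1/20$ of this saddle point. Its coordinate $u_{j_0,\ell}$ therefore lies in $[7/60,4/5]$. Now (14) gives $\partial_{q_{j_0}}F\le-7/60$, a contradiction. ∎

### B.3 Proof of Theorem 5.1

**Upper bound.** Substituting $r=\epsilon/(16\sqrt L)$ into the subproblem parameters gives $a_x=16m_x$, $a_y=16m_y$ and $b_y=16\sqrt n\,m_y$. Since $\kappa_x=3$ and $\kappa_y=3\kappa$, we obtain $\lambda(r)=O(\mathcal N)$.

Start at $\bar x_0=0$. At center $\bar x_k$, compute an $r$-accurate point with primal part $x_k$. Put $\hat g_k=2L(\bar x_k-x_k)$ and $g_k=\nabla\Phi_{1/2L}(\bar x_k)$. Then $\mathbb E\|\hat g_k-g_k\|\le2\sqrt L\,r=\epsilon/8$.

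Move to $\bar x_{k+1}=\bar x_k-h\hat g_k/\|\hat g_k\|$, or stay in place if $\hat g_k=0$. Using the old proximal point in the definition of the new envelope value gives
$$\Phi_{1/2L}(\bar x_{k+1})\le\Phi_{1/2L}(\bar x_k)-h\big(\|g_k\|-2\|\hat g_k-g_k\|\big)+Lh^2.$$
After $J=\lceil8LD/\epsilon^2\rceil$ steps,
$$\frac1J\sum_{k<J}\mathbb E\|g_k\|\le\frac D{hJ}+Lh+\frac\epsilon4\le\epsilon.$$
Return a uniformly random center among $\bar x_0,\dots,\bar x_{J-1}$.

By Lemmas B.1 and A.2, the first subproblem takes $O(\log(LD/\epsilon^2))$ stages and each later one takes seven. Each stage uses $O(\lambda(r))$ rounds. The total is $O(\mathcal N\,LD/\epsilon^2)$.

**Lower bound.** We use three versions of the instance. Lemmas A.3(b) and B.2(a) bound their spreads as follows.

| Version | $\varsigma$ | $A$ | Primal spread | Dual spread |
|---|---|---|---|---|
| (i) | $1$ | $0$ | $0$ | $C\ell$ |
| (ii) | $-1$ | $\ell^2$ | $C\ell$ | $C\ell^2/\sqrt n$ |
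| (iii), with $\ell=2$ | $-1$ | $0$ | $C$ | $0$ |

In all three, Lemma A.3(a) bounds the $xx$, $xy$ and $yy$ second derivatives by $C$, $C\ell$ and $C\ell^2$.

Let $L'=c_1L$ and $\rho=40\epsilon/\sqrt{L'}$. Replace $f_i$ by
$$\rho^2f_i\big(\sqrt{L'}\,x/\rho,\ \sqrt\mu\,y/\rho\big).$$
The new functions are $\mu$-strongly concave in $y$. Primal gradients are multiplied by $40\epsilon$, and dual gradients by $40\epsilon/\sqrt{c_1\kappa}$. The Hessian blocks are bounded by $Cc_1L$, $C\ell\sqrt{c_1L\mu}$ and $C\ell^2\mu$.

Choose $c_1$ small, and then $c_2$ small. Assumption 1 and the dissimilarity bounds hold under the following conditions:

- in version (i), $\ell\le c_2\min\{m_y,\sqrt\kappa\}$;
- in version (ii), $\ell\le c_2\min\{m_x,n^{1/4}\sqrt{m_y},\sqrt\kappa\}$;
- in version (iii), $2\le c_2\min\{m_x,\sqrt\kappa\}$.

Assumption 4 holds with $M=\lfloor c_2LD/\epsilon^2\rfloor$. The hypotheses of the theorem ensure that $M\ge1$ and that version (i) or (iii) is available with $\ell=2$. The largest admissible $\ell$ among the three versions therefore satisfies $\ell\ge c\mathcal N$.

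Suppose $R\le M(\ell-1)$, and pad the algorithm to exactly $M(\ell-1)$ rounds. Apply Lemmas A.4 and B.2(b) with $\mu_x=0$. The embedding composes both $\Phi$ and its Moreau envelope with $U_x^\top$. With probability at least $3/4$, the point $x=U_x^\top\hat x$ has unscaled switch coordinate $|q_M|\le1/8$.

At a dual maximizer, $\nabla F=(\nabla\Phi,0)$. Lemma B.2(c) therefore gives $\|\nabla\Phi\|>2\epsilon$ wherever $|q_M|\le1/4$, and in particular at $x$.

If $\|\nabla\Phi_{1/2L}(x)\|\le2\epsilon$, its proximal point $x'$ satisfies $\|\nabla\Phi(x')\|\le2\epsilon$ and $\|x'-x\|\le\epsilon/L$. This displacement changes $q_M$ by at most $c_1/40\le1/8$, which is a contradiction.

Both gradient norms thus exceed $2\epsilon$ with probability at least $3/4$, so both expectations exceed $\epsilon$. Every successful algorithm has
$$R>M(\ell-1)\ge c\,\mathcal N\,LD/\epsilon^2.\qquad∎$$
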